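# The limit of detection in a factor model with limited samples and adaptively chosen readings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak component of a $p$-dimensional linear mixture can be detected from $n$ complete samples if its signal-to-noise ratio $\lambda$ exceeds $\sqrt{p/n}$. Kritchman and Nadler noted that compression can lower this limit when prior knowledge is available. We determine what compression can achieve without prior knowledge, when each sample is read once, through an orthonormal projection chosen from the readings of earlier samples. We assume Gaussian factors, white Gaussian noise, $n$ samples and $N$ scalar readings in total, with $n\le N\le np$ and $d=\min(p,N/p)\to\infty$. Up to absolute constants, the limit of detection is the positive root of

$$\lambda(1+\lambda)=\frac{p}{\sqrt{N\log\big(1+np/(p^2+N)\big)}}.$$

The lower bound places no restriction on the number of adaptive stages. The matching algorithm counts up to $d^{1/10}$ components without knowing the noise level.

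*Keywords:* Pseudorank estimation; Limit of detection; Adaptive compression; Random matrix theory

## 1. Introduction

Any estimate of the number of components in a mixture is limited by the weakest component that can be told apart from noise. With $n$ samples, $p$ variables and noise variance $\sigma^2$, the critical signal eigenvalue is $\sigma^2\sqrt{p/n}$ [2,3]. Kritchman and Nadler [1] gave a rank estimator that detects every component above this value. Below it, no test is consistent when $p/n$ is fixed [4].

Section 2.1.1 of [1] points to a way around this limit. If an orthonormal projection $T:\mathbb R^p\to\mathbb R^k$ is applied to all samples, a component with eigenvalue $\lambda_1$ and unit direction $v$ is detectable when

$$\lambda_1\|Tv\|^2>\sigma^2\sqrt{k/n}.\tag{1}$$

A useful $T$ requires information about $v$. For a random $T$ we have $\|Tv\|^2\approx k/p$, and Eq. (1) becomes $\lambda_1>\sigma^2p/\sqrt{nk}$. Only the total number of readings then matters. However, an instrument with programmable filters [5] can change $T$ between samples, so earlier readings may take the place of prior knowledge. In this paper we find the order of the best possible limit of detection for such an instrument.

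Adaptive measurement has mostly been studied for sparse signals, both in the mean [6] and in the covariance [7]. For an unstructured component, the closest work is that of Saad-Falcon, Ancelin and Romberg [8]. They obtain the optimal rate for *estimating* its direction from two readings per sample, after a warm-up of order $p^2\log p$ samples at fixed signal-to-noise ratio. For a planted rank-one matrix, Li and Woodruff [9] bound the number of non-adaptive linear measurements needed for detection. Kacham and Woodruff [10] bound the number of adaptive rounds needed for recovery, in a model where one measurement may combine all samples. These results do not determine the limit studied here.

In Section 2 we state the lower bound and describe an algorithm that attains it. In Section 3 we compare the result with the limit for fixed projections, and Section 4 is a short discussion. All proofs are in the appendices.

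## 2. Problem formulation and main results

**Notation.** A prime denotes transposition, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\preceq$ is the positive semidefinite order. Functions such as $x_+=\max(x,0)$ act on symmetric matrices through their eigenvalues. A scalar added to a matrix stands for a multiple of the identity.

**Problem formulation.** The samples $x_1,\dots,x_n$ are independent copies of

$$x=\sum_{j=1}^K\sqrt{\lambda_j}\,u_jv_j+\sigma\xi.\tag{2}$$

The $v_j\in\mathbb R^p$ are unknown orthonormal vectors, and the $u_j$ and the coordinates of $\xi$ are independent $\mathcal N(0,1)$ variables.

At each step $t=1,\dots,n$, a *design* chooses a $k_t\times p$ matrix $T_t$ with orthonormal rows and observes $T_tx_t$. The choice, including that of $k_t\in\{0,\dots,p\}$, may depend on the earlier readings and on an independent random seed. We require $\sum_tk_t\le N$ surely. The design is *fixed* if its choices depend only on the seed.

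Additional samples are useless when $n>N$, and additional readings are useless when $N>np$. We therefore assume $n\le N\le np$ throughout. Define

$$d=\min\Big(p,\frac Np\Big),\qquad L=\frac{n}{p+N/p},$$

and note that $L\le d\le n$. Let $\lambda_*>0$ solve

$$\lambda_*(1+\lambda_*)=\frac{p}{\sqrt{N\log(1+L)}}.\tag{3}$$

### 2.1. Fixed designs

Reading $N/p$ complete samples gives the threshold $\sigma^2p/\sqrt N$. No fixed design improves on it, even in the constant. The proof uses a truncated second moment, as in [9].

**Proposition 1.** *Fix $\beta\in(0,1)$ and let $p\to\infty$. Under a fixed design, no test of $K=0$ against $K=1$, $\lambda_1\ge\beta\sigma^2p/\sqrt N$ has both its false alarm probability and its worst-case miss probability tending to zero.*

### 2.2. A lower bound for all designs

Our main result is the following.

**Theorem 1.** *For every $\alpha\in(0,1)$ there are $\delta>0$ and $d_0$ with the following property. If $d\ge d_0$, then for every design and every estimator $\hat K$, even with $\sigma$ known, there is a model (2) with $K=1$ and $\lambda_1\ge\delta\sigma^2\lambda_*$ such that*

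$$\Pr\nolimits_{K=0}\{\hat K\ne0\}+\Pr\nolimits_{K=1}\{\hat K=0\}\ge1-\alpha.$$

To describe the proof, take $\sigma=1$. Write $P_t=T_t'T_t$ and $y_t=P_tx_t$. Let $\mathbb P_0$ be the law of the seed and the readings under pure noise. Let $\mathbb P_1$ be their law when

$$x_t=\sqrt\tau\,u_tg+\xi_t,\qquad g\sim\mathcal N(0,I_p),\tag{4}$$

where $g$ is drawn once and the $u_t$ are independent $\mathcal N(0,1)$ variables. We associate with the design the matrices

$$C_0=I_p,\qquad C_t=C_{t-1}+\tau\,C_{t-1}(y_ty_t'-P_t)\,C_{t-1},\tag{5}$$

which form a martingale under $\mathbb P_0$. They play the role of a posterior covariance of $g$, in the spirit of Gaussian online filtering [11], although we never need them to approximate it. We call

$$e_t=\tau^2\operatorname{Tr}(P_tC_{t-1}^2)$$

the *exposure* of step $t$. It is known before $x_t$ is read. The first lemma shows that detection requires exposure.

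**Lemma 1.** *If $\sum_te_t\le\varepsilon\le1/4$ surely, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le127\varepsilon$.*

To *stop* a design means to set $P_t=0$ from some step on, based on the earlier readings and the seed. The second lemma shows that little exposure can accumulate below $\lambda_*$.

**Lemma 2.** *For every $\eta\in(0,0.01]$ there are $\delta>0$ and $d_0$ with the following property. If $d\ge d_0$ and $\tau=2\delta\lambda_*/p$, every design can be stopped so that $\sum_te_t\le\eta^2$ surely and stopping occurs with $\mathbb P_0$-probability at most $3\eta$.*

The proof follows the spectrum of $C_t$ through about $\log(1+L)$ levels. Trace potentials of this kind are standard in stochastic localization [12]. In particular, Guan [13] uses potentials that grow exponentially and then quadratically, as ours does. Here we must also handle increments that can be much larger than the spacing between levels.

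### 2.3. Pseudorank estimation algorithm

The algorithm first restricts attention to the span of a few complete samples, like a randomized range finder [14]. It then repeatedly discards half of the remaining directions. This resembles distilled sensing [6], with sample eigenvectors in place of coordinates.

Let $\gamma>0$ be a small absolute constant and let $M=\max(0,\lfloor\frac14\log_2L\rfloor)$. Let $k^{(0)}$ be the largest power of two not exceeding $\gamma d/4^M$, and put

$$\nu_0=\Big\lfloor\min\Big(\frac{n}{2^{M+2}},\frac{N}{2(M+1)k^{(0)}}\Big)\Big\rfloor,\qquad k^{(j)}=2^{-j}k^{(0)},\qquad\nu_j=2^j\nu_0.$$

1. Read $k^{(0)}$ samples completely, and let $E_0$ be their span.
2. For $j=0,\dots,M-1$, read the projections of $\nu_j$ new samples onto $E_j$. Let $E_{j+1}$ be the span of the leading $k^{(j)}/2$ eigenvectors of their (non-centered) sample covariance matrix.
3. Read the projections of $\nu_M$ new samples onto $E_M$. Let $\ell_i$ be the eigenvalues of their $k^{(M)}\times k^{(M)}$ sample covariance matrix, and output
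$$\hat K=\#\Big\{i:\ \ell_i>\Big(1+10\sqrt{k^{(M)}/\nu_M}\Big)\ell_{\min}\Big\}.$$

### 2.4. Consistency of the algorithm

**Theorem 2.** *For suitable absolute constants $\gamma$ and $A$ and all large $d$, the algorithm uses at most $n$ samples and $N$ readings. As $d\to\infty$, $\Pr\{\hat K=K\}\to1$ uniformly over all models (2) with $\sigma>0$, $0\le K\le d^{1/10}$ and $\lambda_j\ge A\sigma^2\lambda_*$ for all $j\le K$.*

The reason is that even an undetectable component places slightly more than half of its energy in the upper half of the sample spectrum.

**Lemma 3.** *There are absolute constants $A_0,c>0$ with the following property. Let $k\ge A_0$ be a multiple of four, $\nu\ge A_0k$ and $1\le K\le k/100$. Let $V$ be $k\times K$ with orthonormal columns, and let $\Lambda\succeq\rho I_K$ with $\rho>0$. Take $\nu$ samples from $\mathcal N(0,I_k+V\Lambda V')$, and let $\Pi$ project onto the leading $k/2$ sample eigenvectors. Then, with $\theta=\rho\sqrt{\nu/k}$ and any $\zeta>0$,*

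$$\Pr\Big\{\lambda_{\min}(V'\Pi V)<\tfrac12\Big(1+\frac{\min(\theta,1)}{30}-\zeta\Big)\Big\}\le\frac{4K^2}{k\zeta^2}+2e^{-ck}.$$

## 3. Comparison with fixed designs

Let $r=N/(np)$ be the fraction of the data that is read. Table 1 lists three consequences of Eq. (3). In its three rows, $L$ is of order $n/p$, $1/r$ and $d$, respectively.

**Table 1.** Limits of detection in units of $\sigma^2$, as $d\to\infty$.

| Setting | Lower bound for fixed designs | Order for adaptive designs |
|---|---|---|
| Few samples, $n\le p$ | $\sqrt{p/n}\;r^{-1/2}$ | $\sqrt{p/n}\;r^{-1/4}$ |
| Many readings, $N\ge p^2$ | $\sqrt{p/n}\;r^{-1/2}$ | $\sqrt{p/n}\;[r\log(1+1/r)]^{-1/2}$ |
| Samples are free, $n=N$ | $p/\sqrt N$ | $\min(q^{1/2},q^{1/4})$, where $q=p^2/(N\log d)$ |

At $r=1$ the limit of [1] is recovered, up to a constant. The first row covers the usual situation in chemometrics. There, adaptivity reduces the loss from incomplete reading to its square root. In the second row the gain is only logarithmic. The third row gives the best possible use of a budget of readings. For example, with $N=p^2$ the limit falls from $\sigma^2$ to order $\sigma^2/\sqrt{\log p}$, and no further.

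## 4. Summary and discussion

Theorems 1 and 2 determine, up to constants, how far the compression idea of [1] can be taken without prior knowledge. They also show that counting up to $d^{1/10}$ components with unknown noise level requires the same order of signal strength as detecting one component with known noise level.

The constants in the two theorems do not match. Those of the algorithm were chosen for ease of proof, and we make no claim about its performance at moderate $p$. The theorems do not cover designs that revisit a sample or that adapt within a single sample. Whether such designs have the same limit is an open question.

## Appendix A. Lower bounds

We take $\sigma=1$. In the proofs of Lemmas 1 and 2, expectations are under $\mathbb P_0$, and $\mathbb E_t$ conditions on the seed and the first $t$ steps. For $y\sim\mathcal N(0,P)$ with $P$ a projector, and symmetric $D,\tilde D$, we use

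$$\mathbb E(yy'-P)D(yy'-P)=\operatorname{Tr}(PD)P+PDP,\qquad\operatorname{Cov}(y'Dy,\,y'\tilde Dy)=2\operatorname{Tr}(PDP\tilde D).\tag{6}$$

At a given step $t$ we abbreviate $C=C_{t-1}$, $P=P_t$, $y=y_t$, and put

$$B=\tau PCP,\qquad a=\operatorname{Tr}B,\qquad s=y'By,\qquad C^-=C-\tau CPC.$$

Suppose that $\sum_te_t\le1/4$. Then $\operatorname{Tr}B^2\le e_t$, so $\|B\|\le1/2$. By induction, $C/2\preceq C^-\preceq C$ and every $C_t$ is positive definite. Since $\mathbb E_{t-1}\|Cy\|^2=e_t/\tau^2$ is bounded, $C_t$ has moments of all orders.

**Proof of Lemma 1.** Given $g$, the likelihood ratio of the readings is $\prod_t\mathcal L_t(g)$, where

$$2\log\mathcal L_t(g)=-\log(1+\tau g'Pg)+\frac{\tau(g'y)^2}{1+\tau g'Pg}.$$

Let $\mathcal L=d\mathbb P_1/d\mathbb P_0$, and let $\langle\cdot\rangle$ denote the average over $g\sim\mathcal N(0,C_n)$. Changing measure and applying Jensen's inequality gives

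$$2\log\mathcal L\ge\sum_t2\langle\log\mathcal L_t\rangle+\log\det C_n-(\operatorname{Tr}C_n-p).\tag{7}$$

The last term has mean zero. We show that the other two nearly cancel.

*The determinant.* Since $(C^-)^{-1}\succeq C^{-1}$, we have $\det C_t\ge\det C\cdot\det(I-B)\cdot(1+s)$. Now $\log\det(I-B)\ge-a-\operatorname{Tr}B^2$. The second derivative of $\log(1+s)$ is at least $-1$, so $\mathbb E_{t-1}\log(1+s)\ge\log(1+a)-\operatorname{Tr}B^2$. Hence

$$\mathbb E_{t-1}[\log\det C_t-\log\det C_{t-1}]\ge-a+\log(1+a)-2e_t.\tag{8}$$

*The effect of later steps.* Keep $y=y_t$ and $P=P_t$ fixed. For $i>t$, Eq. (6) gives

$$\mathbb E_{i-1}\|C_iy\|^2-\|C_{i-1}y\|^2=e_i\|P_iC_{i-1}y\|^2+\tau^2\|C_{i-1}P_iC_{i-1}y\|^2.\tag{9}$$

The right side is at most $2e_i\|C_{i-1}y\|^2$. Thus $\|C_iy\|^2\exp(-2\sum_{t<l\le i}e_l)$ is a supermartingale, and

$$\mathbb E_t\|C_ny\|^2\le2\|C_ty\|^2.\tag{10}$$

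Martingale increments are orthogonal, so Eqs. (6) and (9) also give

$$\operatorname{Cov}_t(y'C_ny,\operatorname{Tr}PC_n)=2\tau^2\sum_{i>t}\mathbb E_t\|PC_{i-1}P_iC_{i-1}y\|^2\le2\,\mathbb E_t\|C_ny\|^2.\tag{11}$$

*The likelihood.* For $i\ge t$ put $s_i=\tau y'C_iy$ and $a_i=\tau\operatorname{Tr}PC_i$. The functions $-\log(1+x)$ and $1/(1+x)$ lie above their tangents at $x=a$. Also, $\tau^2\langle(g'y)^2g'Pg\rangle=s_na_n+2\tau^2\|PC_ny\|^2$. Therefore

$$2\langle\log\mathcal L_t\rangle\ge-\log(1+a)+\frac{s_n-a_n+a}{1+a}-\frac{s_n(a_n-a)+2\tau^2\|C_ny\|^2}{(1+a)^2}.\tag{12}$$

By Eq. (5),

$$s_t=s+s^2-y'B^2y,\qquad a_t-a=y'B^2y-\operatorname{Tr}B^2,\qquad C_ty=C[(1+s)y-By].$$

It follows that $\mathbb E_{t-1}a_n=a$ and $\mathbb E_{t-1}s_n=a(1+a)+\operatorname{Tr}B^2$. The middle term of Eq. (12) thus has conditional mean at least $a$.

By Eqs. (10) and (11), the last numerator in Eq. (12) has $\mathbb E_t$-mean at most $s_t(a_t-a)+8\tau^2\|C_ty\|^2$. The cumulants of Gaussian quadratic forms give

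$$\mathbb E_{t-1}s_t(a_t-a)=(2+4a)\operatorname{Tr}B^3+6\operatorname{Tr}B^4\le3(1+a)e_t.$$

The $L^3$ norm of a nonnegative Gaussian quadratic form is at most $15^{1/3}$ times its mean. Hölder's inequality then gives

$$\tau^2\mathbb E_{t-1}\|C_ty\|^2\le2\tau^2\mathbb E_{t-1}\big[(1+s)^2\|Cy\|^2+\|CBy\|^2\big]\le31(1+a)^2e_t.$$

Consequently $2\mathbb E_{t-1}\langle\log\mathcal L_t\rangle\ge a-\log(1+a)-251e_t$. Adding Eq. (8) and summing over $t$ in Eq. (7) yields $2\mathbb E\log\mathcal L\ge-253\varepsilon$. Since $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=-\mathbb E\log\mathcal L$, the lemma follows. □

The next lemma bounds the effect of a rank-one update on the part of a spectrum above a given level.

**Lemma 4.** *Let $D$ be symmetric, $z$ a vector, $x_0\in\mathbb R$ and $h>0$. Let $\Pi$ be the spectral projector of $D$ on $(x_0-h,\infty)$, and let $f(x)=\mathbf 1\{x\le x_0-h\}/(x_0-x)$. If $z'f(D)z\le1$, then*

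$$\operatorname{Tr}(D+zz'-x_0)_+^2\le\operatorname{Tr}(D-x_0)_+^2+2z'(D-x_0)_+z+2\|z\|^2\|\Pi z\|^2.$$

**Proof.** Put $w=(I-\Pi)z$ and $Y=(D-x_0)-(D-x_0)_++ww'$. The hypothesis implies $Y\preceq0$. For symmetric $X$, $\operatorname{Tr}X_+^2$ is the squared Frobenius distance from $X$ to the negative semidefinite cone. The left side is therefore at most

$$\|(D-x_0)_++zz'-ww'\|_F^2=\operatorname{Tr}(D-x_0)_+^2+2z'(D-x_0)_+z+\|z\|^4-\|w\|^4.$$

Finally, $\|z\|^4-\|w\|^4\le2\|z\|^2\|\Pi z\|^2$. □

**Proof of Lemma 2.** Put $\mu=\tau p$, $b=\tau^2N$ and $H=64\tau^2pN/\eta$. For $\delta\le1$, the definitions of $\lambda_*$ and $L$ give

$$b(1+\mu)^2\log(1+L)\le16\delta^2,\qquad b\le\tau^2np=L(\mu^2+b),\qquad\tau^2nH=\frac{64}{\eta}\,bL(\mu^2+b).\tag{13}$$

Let $m=\lceil\log_2(1+L)\rceil$, $\varepsilon=\eta^2/m$ and $H_t=\|C_t-I\|_F^2$. We stop the design before step $t$ if

- (i) $H_{t-1}>H$, or
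- (ii) the proposed step would make $\sum_{i\le t}e_i>\varepsilon$.

From now on $C_t$ refers to the stopped design, whose total exposure is at most $\varepsilon\le\eta^2$.

*Rule (i).* Let $X=\operatorname{Tr}PC^2$. Then $X\le2k_t+2H_{t-1}$, so $X\le4k_t$ or $X\le4H_{t-1}$. In both cases $X^2\le16k_tp+4XH_{t-1}$. By Eq. (6),

$$\mathbb E_{t-1}H_t-H_{t-1}\le2\tau^2X^2\le32\tau^2pk_t+8e_tH_{t-1}.$$

Thus $H_t\exp(-8\sum_{i\le t}e_i)-32\tau^2p\sum_{i\le t}k_i$ is a supermartingale, and $\mathbb EH_n\le32\exp(8\varepsilon)\tau^2pN\le\eta H$. By Markov's inequality, rule (i) applies with probability at most $\eta$.

It remains to bound the probability that rule (ii) applies first.

*Rule (ii) when $L\le1/2$.* Here $m=1$. By Eq. (13), $b\le2L\mu^2\le\mu^2$ and $bL\mu^2\le32\delta^2$. Hence $b\le8\delta$ and $\tau^2nH\le4096\delta^2/\eta$. Until rule (i) applies, the total exposure, including that of the proposed step, is at most $2b+2\tau^2nH$. For small $\delta$ this is below $\varepsilon$, so rule (ii) cannot apply first.

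*Rule (ii) when $L>1/2$.* Now $m\le4\log(1+L)$, so

$$mb(1+\mu)^2\le64\delta^2.\tag{14}$$

Put $R=64(1+\mu)$ and $h=R/(2m)$. For $j=0,\dots,m$ define

$$R_j=2R+2jh,\qquad\Phi_j(t)=\operatorname{Tr}(C_t-R_j)_+^2.$$

We have $C_t=C^-+zz'$, where $z=\sqrt\tau\,Cy$ has conditional covariance $\tau CPC$. Since $C^-P=CP(I-B)$ and $\|B\|\le1/2$,

$$CPC\preceq4(C^-)^2.\tag{15}$$

Let $\bar f$ equal $1/R$ on $[0,R]$, $1/h$ on $(R,3R]$, and zero beyond. Let $G_t$ be the event $z'\bar f(C^-)z\le1$. On $G_t$, Lemma 4 applies with $D=C^-$ at every level $x_0=R_j$.

We first show that these events are likely. If $P=0$, then $G_t$ is certain. Otherwise $H_{t-1}\le H$. Since $0\preceq C^-\preceq C$, we then have $\operatorname{Tr}(C^-)^2\le2p+2H$, and the eigenvalues above $R$ contribute at most $4H$ to this trace. By Eq. (15), the conditional covariance of $\bar f(C^-)^{1/2}z$ has trace at most

$$\frac{8\mu+40m\tau H}{R}\le\frac18+\frac{40mb}{\eta}\le\frac14,$$

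and operator norm at most $72m\tau R\le72m/\sqrt N$. Both bounds hold for small $\delta$ by Eq. (14).

For a centered Gaussian vector $Z$ with covariance $\Sigma$, Lemma 1 of [15] implies

$$\Pr\{\|Z\|^2>2\operatorname{Tr}\Sigma+3x\|\Sigma\|\}\le\exp(-x).$$

Take $x=2\log N$, and note that $m\le1+\log_2(1+N)$ and $N\ge d^2$. For large $d$, each $G_t$ fails with probability at most $N^{-2}$. All of them therefore hold with probability at least $1-1/N\ge1-\eta$.

We next bound the growth of $\Phi_j$ for $j\ge1$. The map $D\mapsto\operatorname{Tr}(D-R_j)_+^2$ is convex, and $\mathbb E_{t-1}zz'=C-C^-$. Hence

$$\operatorname{Tr}(C^--R_j)_+^2+2\,\mathbb E_{t-1}z'(C^--R_j)_+z\le\Phi_j(t-1).$$

Let $\Pi$ be the spectral projector of $C^-$ on $(R_j-h,\infty)$. On this interval $x\le6m(x-R_{j-1})$. Together with Eq. (15) and $C^-\preceq C$, this gives

$$2\,\mathbb E_{t-1}\|z\|^2\|\Pi z\|^2\le6e_t\operatorname{Tr}(\Pi CPC)\le24e_t\operatorname{Tr}\big(\Pi(C^-)^2\big)\le864m^2e_t\Phi_{j-1}(t-1).$$

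The right side in Lemma 4 is nonnegative, so

$$\mathbb E_{t-1}[\Phi_j(t)\mathbf 1_{G_t}]\le\Phi_j(t-1)+864m^2e_t\Phi_{j-1}(t-1).$$

Also $\Phi_0(t-1)\le H$ whenever $e_t>0$. It follows that

$$\Psi_t=\Big(H+\sum_{j=1}^m4^j\Phi_j(t)\Big)\mathbf 1_{G_1\cap\dots\cap G_t}\exp\Big(-3456m^2\sum_{i\le t}e_i\Big)$$

is a nonnegative supermartingale with $\Psi_0=H$. Its exponential factor is at least $2^{-m}$, because $3456\eta^2\le\log2$. By the maximal inequality, with probability at least $1-2\eta$,

$$\Phi_m(t)\le2^{-m}H/\eta\qquad\text{for all }t.$$

Finally, $x^2\le18R^2+2(x-3R)_+^2$ for $x\ge0$, and $R_m=3R$. On the above event, the total exposure, including that of any proposed step, is thus at most

$$18R^2b+\frac{2^{1-m}}{\eta}\,\tau^2nH\le\Big(18\cdot64^2+\frac{128}{\eta^2}\Big)b(1+\mu)^2.$$

Here we used Eq. (13), $2^m\ge L$ and $b\le1$. By Eq. (14), the right side is below $\varepsilon=\eta^2/m$ for small $\delta$. Rule (ii) therefore applies with probability at most $2\eta$. □

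**Proof of Theorem 1.** Let $\eta=\min(0.01,\alpha/13)$, and choose $\delta$, $\tau$ and the stopping rule by Lemma 2. By Lemma 1 and Pinsker's inequality, the two laws of the stopped experiment are within $8\eta$ in total variation.

The event that no stop occurs and $\hat K=0$ is determined by the stopped experiment. Under either hypothesis it has the same probability as in the original experiment. Hence, for the original design,

$$\mathbb P_1\{\hat K=0\}\ge\mathbb P_0\{\hat K=0\}-11\eta.$$

Given $g$, Eq. (4) is a model (2) with $K=1$ and $\lambda_1=\tau\|g\|^2$. This is at least $\delta\lambda_*$ unless $\|g\|^2<p/2$, which has probability below $\eta$ for large $d$. Some $g$ with $\|g\|^2\ge p/2$ therefore gives the required model. □

**Proof of Proposition 1.** Choose $\beta^2<b<b_1<1$, and use Eq. (4) with $\tau=\sqrt{b/N}$. Then $\lambda_1\ge\beta p/\sqrt N$ with probability tending to one. Put

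$$J=\tau^2\sum_tu_t^2P_tgg'P_t,\qquad\mathcal G=\{\operatorname{Tr}J\le b_1\}.$$

The design is fixed, so $\mathbb E\operatorname{Tr}J\le b$ and $\Pr(\mathcal G)\ge1-b/b_1$.

Let $\mathcal L_{\mathcal G}$ be the density, with respect to $\mathbb P_0$, of the part of $\mathbb P_1$ contributed by $\mathcal G$. Let $(\tilde u,\tilde g)$ be an independent copy of $(u,g)$. Integrating first over $\tilde u$ and then over $\tilde g$ gives

$$\mathbb E_{\mathbb P_0}\mathcal L_{\mathcal G}^2\le\mathbb E\,\mathbf 1_{\mathcal G}\exp\Big(\tau\sum_tu_t\tilde u_t\,g'P_t\tilde g\Big)=\mathbb E\,\mathbf 1_{\mathcal G}\det(I-J)^{-1/2}\le(1-b_1)^{-1/2}.$$

By the Cauchy–Schwarz inequality,

$$1-b/b_1\le\mathbb P_1\{\hat K=0\}+(1-b_1)^{-1/4}\,\mathbb P_0\{\hat K\ne0\}^{1/2}.$$

The two probabilities on the right cannot both tend to zero. □

## Appendix B. Consistency of the algorithm

We use two known results.

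- For a $\nu\times k$ standard Gaussian matrix with $\nu\ge k$, each of the events $s_{\max}>\sqrt\nu+\sqrt k+x$ and $s_{\min}<\sqrt\nu-\sqrt k-x$ for its extreme singular values has probability at most $e^{-x^2/2}$ [16, Theorem II.13].
- Let $\mu_i$ be the sample covariance eigenvalues of $\nu$ samples from $\mathcal N(0,I_k)$. As $k\to\infty$ and $\nu/k\to\infty$, the empirical distribution of $(\mu_i-1)\sqrt{\nu/k}$ converges almost surely to the semicircle law on $[-2,2]$ [17].

**Proof of Lemma 3.** Let $\ell_1\ge\dots\ge\ell_k$ be the sample eigenvalues, and put $\vartheta=\min(\theta,1)$.

*A gap in the spectrum.* The compression of the sample covariance matrix to the orthogonal complement of $V$ is a pure noise matrix of size $\bar k=k-K$. Its eigenvalues satisfy $\ell_i\ge\mu_i\ge\ell_{i+K}$.

The semicircle law gives mass more than $0.31$ to $(0.6,\infty)$ and less than $0.44$ to $(0.2,\infty)$. If $A_0$ is large, the expected fractions of the numbers $(\mu_i-1)\sqrt{\nu/\bar k}$ in these intervals are within $0.01$ of their limits. Replacing the data of one of the $\bar k$ independent variables changes either count by at most two. By the bounded differences inequality and interlacing, with probability at least $1-2e^{-ck}$,

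$$\ell_{k/4}-\ell_{k/2}\ge\mu_{k/4}-\mu_{k/2-K}\ge\tfrac13\sqrt{k/\nu}.\tag{16}$$

We condition on eigenvalues $\ell_i$ with $\ell_{k/4}-\ell_{k/2}\ge\frac13\sqrt{k/\nu}$.

*The conditional law of $\Omega=V'\Pi V$.* Let $U$ be the matrix of sample eigenvectors, with random signs, and let $Z=U'V$. By the form of the Wishart density, $Z$ has density proportional to $\exp\operatorname{Tr}(GZ'WZ)$ with respect to the uniform law on orthonormal $K$-frames, where

$$G=\Lambda(I+\Lambda)^{-1},\qquad W=\frac\nu2\operatorname{diag}(\ell_i-\ell_{k/2}).$$

Split $W$ into its upper half $W_1\succeq0$ and its lower half $W_2\preceq0$.

Under the uniform law, the two halves of $Z$ are $Q_1\Omega^{1/2}$ and $Q_2(I-\Omega)^{1/2}$. Here $Q_1,Q_2,\Omega$ are independent, and the $Q_i$ are uniform frames in $\mathbb R^{k/2}$. The matrix $\Omega$ has the matrix beta density, proportional to $\det(\Omega(I-\Omega))^\kappa$ with $\kappa=k/4-(K+1)/2$ [18, Section 3.3]. Define

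$$F_i(D)=\log\mathbb E\exp\operatorname{Tr}(DQ_i'W_iQ_i),$$

which depends only on the eigenvalues of the symmetric matrix $D$. The actual conditional density of $\Omega$ on $0\prec\Omega\prec I$ is then

$$\pi(\Omega)\propto\det(\Omega(I-\Omega))^\kappa\exp\big[F_1(G^{1/2}\Omega G^{1/2})+F_2(G^{1/2}(I-\Omega)G^{1/2})\big].$$

The gradient $\nabla F_i(D)$ is the mean of $Q_i'W_iQ_i$ under the tilted law. In particular $\nabla F_2\preceq0$.

To bound $\nabla F_1(D)$ for $D\succeq0$, we may take $D$ diagonal. The gradient is then diagonal by sign symmetry. Given the other columns, the $j$th column $q$ of $Q_1$ has density proportional to $\exp(D_{jj}q'W_1q)$ on the unit sphere of a subspace of codimension $K-1$. This tilt can only increase the mean of $q'W_1q$. By interlacing and Eq. (16),

$$\nabla F_1(D)\succeq\frac2k\sum_{i=K}^{k/2}W_{ii}\ge0.08\sqrt{k\nu}.$$

We also have $G\sqrt{\nu/k}\succeq\vartheta/2$ and $\kappa\le k/4$. Therefore

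$$\nabla\log\pi(\Omega)\succeq\kappa\,\phi(\Omega),\qquad\phi(x)=\frac1x-\frac1{1-x}+0.16\,\vartheta.$$

*Integration by parts.* Let $x_0=\frac12(1+\vartheta/30)$. Then $\phi(x_0)\ge0$, and the derivative of $\phi$ is at most $-8$. Hence $\phi(x)\ge8(x_0-x)$ for $x\le x_0$.

The vector field $\psi(\Omega)=(x_0-\Omega)_+$ is positive semidefinite and 1-Lipschitz in the Frobenius norm. Its divergence is thus at least $-K(K+1)/2\ge-K^2$. The density $\pi$ is continuously differentiable up to the boundary and vanishes there, so

$$8\kappa\,\mathbb E\operatorname{Tr}(x_0-\Omega)_+^2\le\mathbb E\operatorname{Tr}(\psi\,\nabla\log\pi)=-\mathbb E\operatorname{div}\psi\le K^2.$$

Since $8\kappa\ge k$, Markov's inequality completes the proof. □

**Proof of Theorem 2.** The algorithm is scale invariant, so we take $\sigma=1$.

*Resources.* Every stage after the first uses $N_0=\nu_0k^{(0)}$ readings. The totals are at most $k^{(0)}+2^{M+1}\nu_0\le n$ samples and $k^{(0)}p+(M+1)N_0\le N$ readings.

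From $L\le d\le n$ and $N\ge d^2$ we obtain, for small $\gamma$ and large $d$,

$$k^{(M)}\ge\frac\gamma2d^{1/4},\qquad\frac{\nu_j}{k^{(j)}}\ge\frac1{8\gamma}.$$

Thus Lemma 3 applies at every halving stage when $K\ge1$.

Since $nd\ge LN$ and $L/8^M\ge\min(L,1)$, we also have $N_0\ge\gamma N\min(L,1)/(16(M+1))$. As $\log(1+L)\le3(M+1)\min(L,1)$, this gives

$$(M+1)^2N_0\ge\frac{\gamma}{48}N\log(1+L).\tag{17}$$

Assume for now that $K\ge1$, and put $\lambda=\min_j\lambda_j$. Let $\rho_j$ be the $K$th eigenvalue of the signal covariance compressed to $E_j$, and let

$$\theta_j=\rho_j\sqrt{\nu_j/k^{(j)}}=\rho_j\sqrt{N_0}/k^{(j)}.$$

If $V$ is an orthonormal basis of the current signal space, compression by a projector $\Pi$ multiplies the $K$th signal eigenvalue by at least $\lambda_{\min}(V'\Pi V)$.

*Step 1.* Split the $p\times k^{(0)}$ data matrix into its $K$ signal rows $X_1$ and its $p-K$ noise rows $X_2$. The projector $\Pi$ onto its column space satisfies

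$$V'\Pi V=F(I+F)^{-1},\qquad F=X_1(X_2'X_2)^{-1}X_1'.$$

By the singular value bounds, with probability tending to one, $X_1X_1'\succeq(1+\lambda)k^{(0)}/4$ and $\|X_2\|^2\le9p$. On this event,

$$\rho_0\ge\frac{\lambda}{72}\min\Big(1,\frac{(1+\lambda)k^{(0)}}{p}\Big).$$

If the minimum equals one, then $\theta_0\ge\rho_0\ge(1/\gamma-1)/72$. Otherwise $\theta_0\ge\lambda(1+\lambda)\sqrt{N_0}/(72p)$, and we apply Eqs. (3) and (17). Choosing first $\gamma$ small and then $A$ large, we obtain in both cases

$$\theta_0\ge\frac{15000}{M+1}.$$

*Step 2.* Apply Lemma 3 conditionally at each stage, with $\zeta=1/(60(M+1))$. The total failure probability is $O(d^{-1/20}\log^3d)$. If no failure occurs, induction gives

$$\theta_{j+1}\ge\theta_j\Big(1+\frac{\min(\theta_j,1)}{60}\Big).$$

We claim that $\theta_M\ge30$. If $M+1\le500$, this already holds for $\theta_0$. Otherwise, $1/\theta_j$ falls by at least $1/61$ per stage while $\theta_j\le1$. Hence $\theta_j$ exceeds one within $1+61(M+1)/15000$ stages. Another 210 stages multiply it by at least $(61/60)^{210}>30$. The two phases together take at most $M$ stages, which proves the claim.

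*Step 3.* This step also covers $K=0$. Let $\omega=\sqrt{k^{(M)}/\nu_M}$, which is at most $0.01$ for small $\gamma$. Let $\Sigma$ and $S$ be the population and sample covariance matrices on $E_M$. With probability at least $1-2e^{-k^{(M)}/2}$,

$$(1-2\omega)^2\Sigma\preceq S\preceq(1+2\omega)^2\Sigma.$$

For $i>K$ this gives $\ell_i/\ell_{\min}\le1+9\omega$. For $i\le K$ it gives $\ell_i/\ell_{\min}\ge(1+30\omega)/(1+9\omega)>1+10\omega$. Hence $\hat K=K$. □

## References

[1] S. Kritchman, B. Nadler, Determining the number of components in a factor model from limited noisy data, Chemometrics and Intelligent Laboratory Systems 94 (2008) 19–32.

[2] J. Baik, G. Ben Arous, S. Péché, Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices, Annals of Probability 33 (2005) 1643–1697.

[3] J. Baik, J.W. Silverstein, Eigenvalues of large sample covariance matrices of spiked population models, Journal of Multivariate Analysis 97 (2006) 1382–1408.

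[4] A. Onatski, M.J. Moreira, M. Hallin, Asymptotic power of sphericity tests for high-dimensional data, Annals of Statistics 41 (2013) 1204–1231.

[5] D.S. Wilcox, G.T. Buzzard, B.J. Lucier, P. Wang, D. Ben-Amotz, Photon level chemical classification using digital compressive detection, Analytica Chimica Acta 755 (2012) 17–27.

[6] J. Haupt, R.M. Castro, R. Nowak, Distilled sensing: adaptive sampling for sparse detection and estimation, IEEE Transactions on Information Theory 57 (2011) 6222–6235.

[7] R.M. Castro, G. Lugosi, P.-A. Savalle, Detection of correlations with adaptive sensing, arXiv:1311.5366.

[8] A. Saad-Falcon, B. Ancelin, J. Romberg, Global convergence of adaptive sensing for principal eigenvector estimation, arXiv:2505.10882.

[9] Y. Li, D.P. Woodruff, Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings, Proc. APPROX/RANDOM, 2016.

[10] P. Kacham, D.P. Woodruff, Lower bounds on adaptive sensing for matrix recovery, arXiv:2311.17281.

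[11] M. Opper, A Bayesian approach to on-line learning, in: D. Saad (Ed.), On-line Learning in Neural Networks, Cambridge University Press, 1998.

[12] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geometric and Functional Analysis 23 (2013) 532–569.

[13] Q. Guan, A note on Bourgain's slicing problem, arXiv:2412.09075.

[14] N. Halko, P.G. Martinsson, J.A. Tropp, Finding structure with randomness, SIAM Review 53 (2011) 217–288.

[15] B. Laurent, P. Massart, Adaptive estimation of a quadratic functional by model selection, Annals of Statistics 28 (2000) 1302–1338.

[16] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, vol. 1, North-Holland, 2001, pp. 317–366.

[17] Z.D. Bai, Y.Q. Yin, Convergence to the semicircle law, Annals of Probability 16 (1988) 863–875.

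[18] R.J. Muirhead, Aspects of Multivariate Statistical Theory, Wiley, New York, 1982.
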